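\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.25cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\Fc{\mathcal{F}}
\def\Nc{\mathcal{N}}

\title{Student's Law for Bernstein Blocks Characterises\\ the Central Limit Theorem for Stationary Strongly Mixing Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dynamic Taylor's law relates the long-run variance of a stationary series to its mean, and it is studied through self-normalised ratios of Bernstein blocks. The known limit theorems for such ratios give sufficient conditions, usually in terms of moments and mixing rates. We find a necessary and sufficient condition when the number $k\ge2$ of blocks is fixed. For every strictly stationary and strongly mixing sequence, Student's statistic of the $k$ centred block means converges to Student's law if and only if the centred block sums are asymptotically standard normal under some norming that tends to infinity. No moment and no mixing rate is assumed. This is a counterpart for dependent data of the theorem of Gin\'e, G\"otze and Mason. Unless the sequence is a constant plus a coboundary, we also prove that Taylor's ratio of $k$ local variance estimates has expectation at least $2k/(k+2)+o(1)$, and that this expectation converges to $2k/(k+2)$ exactly when a central limit theorem holds. Both results rest on a sharp inequality for symmetric infinitely divisible laws. Finally, for four i.i.d.\ observations, we show that Student's law characterises the centred normal laws with no assumption on the parent law.
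\end{abstract}

\section{Introduction}

Taylor \cite{Ta} observed that the variance of a population count is often close to a power of its mean. When the data form a single trajectory of a stationary process, the accuracy of an average is governed by the long-run variance. This led de la Pe\~na, Doukhan and Salhi \cite{DDS} to a dynamic Taylor's law, in which the long-run variance replaces the marginal one. They cut the trajectory into Bernstein blocks and divide the empirical variance of the block means by a power of their average. Their limit theory assumes more than four moments and a polynomial rate of dependence, and they close by asking what can be said under weaker assumptions.

With exponent $2$ and centred blocks, their ratio equals $k/t^2$, where $k$ is the number of blocks and $t$ is Student's statistic of the block means. For fixed $k$, this statistic underlies the method of batch means in simulation \cite{GI} and the robust $t$-test of Ibragimov and M\"uller \cite{IM}. It is compared with Student's law, and the justification is a central limit theorem (CLT) for the blocks. Since self-normalisation removes the norming constants, one may hope that the procedure remains valid for some sequences that have no CLT. Our aim is to determine its exact domain of validity.

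For the ordinary Student statistic of a growing i.i.d.\ sample, the analogous question was raised by Logan, Mallows, Rice and Shepp \cite{LMRS}. Gin\'e, G\"otze and Mason \cite{GGM} proved that the limit is standard normal if and only if the observations are centred and in the domain of attraction of the normal law. Chistyakov and G\"otze \cite{CG} treated the other limits, and independent triangular arrays were recently treated in \cite{LLSSX}. The results that we know for dependent data go in the direct sense. They include moderate deviations for self-normalised blocks \cite{CSW,FGLS}, block sampling \cite{BTZ}, Berry--Esseen bounds \cite{Ji} and limits under regular variation \cite{MMW}. There are also necessary and sufficient conditions for the CLT itself under strong mixing \cite{DDP,JS}, but they concern sums with a deterministic norming.

A fixed number of blocks brings a difficulty that is absent from \cite{GGM}. No summand is negligible, so the limiting problem is a finite sample one: if Student's statistic of $k$ i.i.d.\ variables follows Student's law, must these variables be normal? For $k=2$ the answer is no \cite{Ma,La}. Bondesson \cite{Bo} obtained normality, under additional conditions, from Student's law for all sample sizes at once. We know of no earlier unconditional characterisation from a single sample size.

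We prove three results. The first two hold for strictly stationary and strongly mixing sequences, for each fixed $k\ge2$, and along any sequence of block lengths that tends to infinity. They require no moment and no mixing rate.
\begin{itemize}
\item Student's statistic of the centred blocks converges to Student's law if and only if the centred block sums satisfy the CLT with a norming that tends to infinity (Theorem \ref{thStudent}). To our knowledge this is new even for i.i.d.\ observations.
\item Assume that the sequence is not a constant plus a coboundary. Estimate the long-run variance on each of $k$ pairs of blocks, and form Taylor's ratio of these estimates. Its expectation is asymptotically at least $2k/(k+2)$, and it converges to this value if and only if the CLT holds with some centring and norming (Theorem \ref{thTaylor}). Thus the expectation of one bounded statistic decides whether the CLT holds.
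\item For four i.i.d.\ variables, Student's law characterises the centred normal laws among all laws (Theorem \ref{thStatic}).
\end{itemize}

The limit laws of long blocks are infinitely divisible, and this is what rules out the counterexamples of \cite{Ma,La}. Our main tool is the inequality
\begin{equation}\label{intro}
\E\, Y^2e^{-Y^2/2}\ \le\ \E\, e^{-Y^2/2}-\big(\E\, e^{-Y^2/2}\big)^3,
\end{equation}
which we prove for every symmetric infinitely divisible $Y$. Every centred normal law gives equality.

Section \ref{s2} defines the statistics and collects some facts about independent samples. Section \ref{s3} proves \eqref{intro} and then the three theorems. Section \ref{s4} applies them to a test of the dynamic Taylor's law and to a check of the CLT from one trajectory. The tools concerning dependence are proved in the Appendix.

\section{Self-normalised sums}\label{s2}

Fix $k\ge2$. For $y\in\R^k$, write $\bar y=k^{-1}\sum_i y_i$ and $s^2=(k-1)^{-1}\sum_i(y_i-\bar y)^2$. For $y\neq0$, the self-normalised sum, Student's statistic and Taylor's ratio are
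\[
W_k(y)=\frac{\sum_i y_i}{(\sum_i y_i^2)^{1/2}},\qquad
t_k(y)=\frac{\sqrt k\,\bar y}{s},\qquad
T_k(y)=\frac{s^2}{\bar y^2}=\frac k{t_k(y)^2},
\]
where infinite values are allowed. We set $W_k(0)=t_k(0)=0$ and $T_k(0)=k$. If $y$ has non-negative coordinates, then $0\le T_k(y)\le k$. The relation
\[
t_k=W_k\sqrt{\frac{k-1}{k-W_k^2}}
\]
defines an odd increasing homeomorphism from $[-\sqrt k,\sqrt k]$ onto $[-\infty,\infty]$. We therefore pass freely from $t_k$ to the bounded statistic $W_k$. Throughout, $Z$ is standard normal, $\mathsf t_{k-1}$ has Student's law with $k-1$ degrees of freedom, and $\Rightarrow$ denotes convergence in distribution. Normal laws have positive variance.

Let $X=(X_t)_{t\in\Z}$ be a real, strictly stationary and strongly mixing sequence (see Appendix \ref{aDep}). We realise it on $\R^\Z$ with the shift $\tau$, and we write $S_p=X_1+\cdots+X_p$. Let $p_n\to\infty$ be any sequence of positive integers. The means over the Bernstein blocks and the local estimates of the long-run variance are
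\begin{equation}\label{blocks}
Y_i^{(n)}=\frac{S_{ip_n}-S_{(i-1)p_n}}{p_n},\qquad
V_j^{(n)}=\frac{p_n}2\big(Y_{2j}^{(n)}-Y_{2j-1}^{(n)}\big)^2 .
\end{equation}
Given $m\in\R$, we study
\[
t^{(n)}=t_k\big(Y_1^{(n)}-m,\ldots,Y_k^{(n)}-m\big),\qquad
T^{(n)}_V=T_k\big(V_1^{(n)},\ldots,V_k^{(n)}\big).
\]
In applications $m$ is the mean of $X_0$, but we do not assume that this mean exists.

\begin{rmk}[Degenerate sequences]\label{rDeg}
We call $X$ \emph{degenerate} if $X_t=c+g\circ\tau^t-g\circ\tau^{t-1}$ a.s.\ for some constant $c$ and some real measurable function $g$. In that case $(S_p-cp)_{p\ge1}$ is tight. In every other case, $\sup_x\P(x\le S_p\le x+K)\to0$ for each $K>0$, by Lemma \ref{lDiss}.
\end{rmk}

We now consider independent copies $Y_1,\ldots,Y_k$ of a real random variable $Y$. Put $Q=\sum_iY_i^2$ and $w_i=Y_i^2/Q$, with $w_i=0$ if $Q=0$. We shall use
\[
\pi_j=\sum_{i=1}^kw_i^j,\qquad \Gamma_k(Y)=\E\, w_1w_2,\qquad \varphi_Y(\lambda)=\E\, e^{-\lambda Y^2}\quad(\lambda>0).
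\]
For $0<u<1$, define $a_Y(u)=-\lambda\varphi_Y'(\lambda)$, where $\lambda$ is the solution of $\varphi_Y(\lambda)=u$. We set $a_Y(u)=0$ if there is no solution. The function $a_Y$ does not change when $Y$ is rescaled. Since $\varphi_Z(\lambda)=(1+2\lambda)^{-1/2}$, we have
\[
a_Z(u)=\frac{u-u^3}2 .
\]
The next lemma combines known devices. Laplace transforms are used for the moments of Taylor's ratio in \cite{AT}, the symmetry criterion appears in \cite{Jo}, and conditioning on absolute values goes back to \cite{Ef}.

\begin{lemma}\label{lMom}
Write $W=W_k(Y_1,\ldots,Y_k)$.

{\rm(i)} We have
\[
\Gamma_k(Y)=\int_0^1a_Y(u)u^{k-2}\,du,\qquad \E\, T_k(Y_1^2,\ldots,Y_k^2)=k-k^3\,\Gamma_k(Y).
\]
In particular, $\Gamma_k(Z)=1/(k(k+2))$.

{\rm(ii)} If $\P(Y=0)=0$ and $\E W^2=1$, then $Y$ is symmetric and
\begin{align*}
\E W^4&=\E(3-2\pi_2)=1+2k(k-1)\Gamma_k(Y),\\
\E W^6&=\E(15-30\pi_2+16\pi_3),\\
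\E W^8&=\E(105-420\pi_2+448\pi_3+140\pi_2^2-272\pi_4).
\end{align*}
\end{lemma}

\begin{proof}
Write $\varphi=\varphi_Y$. On $\{Q>0\}$,
\begin{equation}\label{gamma}
Q^{-j}=\frac1{(j-1)!}\int_0^\infty\lambda^{j-1}e^{-\lambda Q}\,d\lambda .
\end{equation}
Taking $j=2$ gives $\Gamma_k(Y)=\int_0^\infty\lambda(\varphi')^2\varphi^{k-2}\,d\lambda$, and we substitute $u=\varphi(\lambda)$. The second formula in (i) follows from the identity $T_k(Y_1^2,\ldots,Y_k^2)=k-\frac{k^2}{k-1}\sum_{i\ne j}w_iw_j$.

For (ii), take $j=1$. Fubini's theorem applies because $|Y_1Y_2|\le Q$, and it gives
\[
\E W^2=1+k(k-1)\int_0^\infty\big(\E\, Ye^{-\lambda Y^2}\big)^2\varphi(\lambda)^{k-2}\,d\lambda .
\]
Thus $\E\, Ye^{-\lambda Y^2}=0$ for all $\lambda>0$, and $Y$ is symmetric by uniqueness of Laplace transforms. Given $|Y_1|,\ldots,|Y_k|$, the variable $W$ is then a sum of independent random signs with coefficients $\sqrt{w_i}$. Its conditional cumulants of orders $2,4,6,8$ are $1$, $-2\pi_2$, $16\pi_3$ and $-272\pi_4$. The stated moments follow.
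\end{proof}

We say that $Y$ has \emph{property $({\rm S}_k)$} if $|t_k(Y_1,\ldots,Y_k)|$ has the law of $|\mathsf t_{k-1}|$. Then $|W|$ has the same law as for a centred normal sample. That law has no atom and has second moment $1$. Hence Lemma \ref{lMom} gives
\begin{equation}\label{Sk}
({\rm S}_k)\quad\Longrightarrow\quad \P(Y=0)=0,\quad Y\text{ is symmetric},\quad \Gamma_k(Y)=\Gamma_k(Z).
\end{equation}

\begin{lemma}\label{lTight}
For each $n$, let $\zeta_{n,1},\ldots,\zeta_{n,k}$ be independent copies of a real random variable $\zeta_n$. Assume that $|t_k(\zeta_{n,1},\ldots,\zeta_{n,k})|\Rightarrow|\mathsf t_{k-1}|$. Let $b_n$ be a median of $|\zeta_n|$ divided by the median of $|Z|$. Then $b_n>0$ for large $n$, the sequence $\zeta_n/b_n$ is tight, and each of its limit laws has property $({\rm S}_k)$. If all these limit laws are normal, then $\zeta_n/b_n\Rightarrow\Nc(0,1)$.
\end{lemma}

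\begin{proof}
Write $W^{(n)}$ for the self-normalised sum and $c_n$ for the chosen median. The limit law of $|W^{(n)}|$ has no atom. Hence $\P(\zeta_n=0)^k\le\P(W^{(n)}=0)\to0$, and $c_n>0$ for large $n$.

There are numbers $\delta_M$, tending to $0$ as $M\to\infty$, such that $\big||W_k(y)|-1\big|\le\delta_M$ whenever $y_1\ne0$ and $\max_{i\ge2}|y_i|\le|y_1|/M$. It follows that both
\[
2^{1-k}\,\P(|\zeta_n|\ge Mc_n)\qquad\text{and}\qquad \tfrac12\,\P(|\zeta_n|\le c_n/M)^{k-1}
\]
are at most $\P(||W^{(n)}|-1|\le\delta_M)$. This probability tends to $0$ when $n\to\infty$ and then $M\to\infty$. So $\zeta_n/b_n$ is tight, and its limit laws do not charge $0$. They have property $({\rm S}_k)$ because $W_k$ is continuous away from the origin. A normal limit is centred by \eqref{Sk}, and it has variance $1$ by the choice of $b_n$.
\end{proof}

\section{Limit theory in distribution}\label{s3}

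In view of \eqref{Sk}, we want to show that the normal laws are the only maximisers of $\Gamma_k$ among symmetric infinitely divisible laws. We begin with an analytic lemma.

\begin{lemma}\label{lSuper}
Let $v:[0,\infty)\to[0,\infty)$ be non-decreasing and of at most linear growth. Assume that $v(r+s)\ge v(r)+v(s)$ for all $r,s\ge0$. Then
\[
\int_0^\infty(2r^3-3r)e^{-r^2}v(r)\,dr\ge0 .
\]
\end{lemma}

\begin{proof}
Let $U$ have density $30u^2(1-u)^2$ on $(0,1)$. As $U$ and $1-U$ have the same law, superadditivity gives $v(r)-2\E\, v(rU)\ge0$. We shall average this inequality with a suitable weight. For $0<r\le1$, put $\theta=\frac{\sqrt{71}}2\log\frac1r$ and
\[
\kappa(r)=\frac r{19}\left[3+r^{9/2}\Big(35\cos\theta-\frac{65}{\sqrt{71}}\sin\theta\Big)\right].
\]

We first check that $\kappa\ge0$. The expression in round brackets equals $A\cos(\theta+\theta_0)$, where $A=(1225+4225/71)^{1/2}<36$ and $\theta_0=\arctan(13/(7\sqrt{71}))<0.23$. Moreover $r^{9/2}=e^{-c\theta}$ with $c=9/\sqrt{71}>1.06$. If $\cos(\theta+\theta_0)<0$, then $y=\theta+\theta_0-\pi/2$ is positive and
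\[
-r^{9/2}A\cos(\theta+\theta_0)\le 36\,e^{-c(\pi/2-\theta_0)}\,e^{-y}\sin y\le36\cdot\frac14\cdot\frac13=3 .
\]
Here we used $c(\pi/2-\theta_0)>1.42>\log4$ and $e^{-y}\sin y\le e^{-\pi/4}/\sqrt2<1/3$. Thus $\kappa\ge0$.

Next, for $s\ge0$, direct integration gives
\begin{align*}
\int_0^1r^s\kappa(r)\,dr&=\frac1{19}\left[\frac3{s+2}+\frac{35s+195}{s^2+13s+60}\right]=\frac{2(s+3)(s+5)}{(s+2)(s^2+13s+60)},\\
1-2\E\, U^s&=1-\frac{120}{(s+3)(s+4)(s+5)}=\frac{(s-1)(s^2+13s+60)}{(s+3)(s+4)(s+5)} .
\end{align*}
The product of these two quantities is $\frac{2(s-1)}{(s+2)(s+4)}=\frac5{s+4}-\frac3{s+2}$. Therefore
\[
\int_0^1\kappa(r)\big(h(r)-2\E\, h(rU)\big)\,dr=\int_0^1(5r^3-3r)h(r)\,dr
\]
for every polynomial $h$. Each side is the integral of $h$ against a finite signed measure on $[0,1]$, so the identity holds for every bounded measurable $h$. Taking $h(r)=v(xr)$, we obtain
\[
\int_0^x(5r^3-3x^2r)v(r)\,dr\ge0\qquad(x>0).
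\]
Multiply by $2xe^{-x^2}$ and integrate over $x$. Since $\int_r^\infty2xe^{-x^2}dx=e^{-r^2}$ and $\int_r^\infty2x^3e^{-x^2}dx=(r^2+1)e^{-r^2}$, Fubini's theorem gives the result.
\end{proof}

If $Y$ has characteristic function $f$, the formulas $\E\, e^{iyZ}=e^{-y^2/2}$ and $\E(1-Z^2)e^{iyZ}=y^2e^{-y^2/2}$ show that
\begin{equation}\label{fourier}
\varphi_Y(\lambda)=\E f(\sqrt{2\lambda}\,Z),\qquad -2\lambda\varphi_Y'(\lambda)=\E\,(1-Z^2)f(\sqrt{2\lambda}\,Z).
\end{equation}
We apply Lemma \ref{lSuper} to the lengths of the level sets of $f$. The growth of such sets under addition is a classical tool for concentration functions; see Hal\'asz \cite{Ha}.

\begin{prop}\label{pIneq}
If $Y$ is symmetric and infinitely divisible, then
\begin{equation}\label{main}
-2\lambda\varphi_Y'(\lambda)\le\varphi_Y(\lambda)-\varphi_Y(\lambda)^3\qquad\text{for all }\lambda>0.
\end{equation}
Equivalently, $a_Y\le a_Z$ on $(0,1)$.
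\end{prop}

\begin{proof}
After rescaling $Y$ we may take $\lambda=1/2$, in which case \eqref{main} is \eqref{intro}. The L\'evy--Khintchine formula gives $f=e^{-\psi}$, with
\[
\psi(\xi)=\frac{\sigma^2\xi^2}2+\frac12\int|1-e^{i\xi y}|^2\,\nu(dy).
\]
Set $\rho(\xi)=(\psi(\xi)+\xi^2/2)^{1/2}$. This function is continuous, and Minkowski's inequality gives $\rho(\xi+\xi')\le\rho(\xi)+\rho(\xi')$. Thus the sets $A_r=\{\rho\le r\}$, $r\ge0$, are non-empty and compact, and $A_r+A_s\subset A_{r+s}$. Let $v(r)$ be the Lebesgue measure of $A_r$. By the one-dimensional Brunn--Minkowski inequality, $v$ is superadditive. Also $v(r)\le2\sqrt2\,r$.

Let $R$ have density $2re^{-r^2}$ on $(0,\infty)$, so that $e^{-\rho(\xi)^2}=\P(\xi\in A_R)$. Among sets of given length, a centred interval minimises the integral of $\xi^2$. Hence
\[
I_0:=\int_\R e^{-\rho(\xi)^2}d\xi=\E\, v(R),\qquad I_2:=\int_\R\xi^2e^{-\rho(\xi)^2}d\xi\ge\frac1{12}\,\E\big[v(R)^3\big].
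\]
Lemma \ref{lSuper} and H\"older's inequality give
\[
\frac32\,I_0\le\E\big[R^2v(R)\big]\le\big(\E R^3\big)^{2/3}\big(\E[v(R)^3]\big)^{1/3}.
\]
As $\E R^3=3\sqrt\pi/4$, it follows that $\E[v(R)^3]\ge6I_0^3/\pi$, and so $I_2\ge I_0^3/(2\pi)$. By \eqref{fourier}, $\varphi_Y(1/2)=I_0/\sqrt{2\pi}$ and $-\varphi_Y'(1/2)=(I_0-I_2)/\sqrt{2\pi}$. This proves \eqref{main}.
\end{proof}

A block sum is only approximately infinitely divisible. We therefore treat the case of equality in an asymptotic form, which assumes no tightness.

\begin{lemma}\label{lRigid}
Let $(\zeta_n)$ be symmetric random variables such that $a_{\zeta_n}\le a_Z+\epsilon_n$ on $(0,1)$, where $0\le\epsilon_n\to0$. Then $\limsup_n\Gamma_k(\zeta_n)\le\Gamma_k(Z)$. Moreover, $\Gamma_k(\zeta_n)\to\Gamma_k(Z)$ if and only if $\zeta_n/b_n\Rightarrow\Nc(0,1)$ for some $b_n>0$.
\end{lemma}

\begin{proof}
The inequality follows from Lemma \ref{lMom}(i). The `if' part follows from the continuous mapping theorem, because $w_1w_2$ is bounded. Suppose now that $\Gamma_k(\zeta_n)\to\Gamma_k(Z)$. Since $a_Z+\epsilon_n-a_{\zeta_n}\ge0$, we get
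\begin{equation}\label{L1}
\int_0^1|a_Z(u)-a_{\zeta_n}(u)|\,u^{k-2}\,du\to0 .
\end{equation}
Every subsequence thus has a further subsequence along which $a_{\zeta_n}(u_0)\to a_Z(u_0)>0$ for some $u_0\in(0,1)$. Along it, and for large $n$, we can rescale $\zeta_n$ so that $\varphi_n:=\varphi_{\zeta_n}$ satisfies $\varphi_n(1)=u_0$.

After one more extraction, the laws of $\zeta_n^2$ converge vaguely to a sub-probability measure on $[0,\infty)$. Let $\varphi$ be its Laplace transform. Then $\varphi_n\to\varphi$ and $\varphi_n'\to\varphi'$ on $(0,\infty)$. As $-\varphi'(1)=a_Z(u_0)>0$, we have $\varphi>0$ and $\varphi'<0$ everywhere. Substituting $u=\varphi_n(\lambda)$ in \eqref{L1} and using Fatou's lemma, we find
\[
\int_0^\infty|a_Z(\varphi)+\lambda\varphi'|\;|\varphi'|\,\varphi^{k-2}\,d\lambda=0 .
\]
So $-2\lambda\varphi'=\varphi-\varphi^3$, which means that $h=\varphi^{-2}-1$ satisfies $\lambda h'=h$. Hence $\varphi(\lambda)=(1+2\sigma^2\lambda)^{-1/2}$ for some $\sigma>0$. This is the Laplace transform of $\sigma^2Z^2$, so no mass has escaped. By symmetry, the rescaled variables converge in distribution to $\sigma Z$.

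Medians of the absolute values converge along such subsequences. The norming $b_n$ defined in Lemma \ref{lTight} therefore gives the limit $\Nc(0,1)$ along each of them, and hence along the whole sequence.
\end{proof}

\begin{prop}\label{pID}
An infinitely divisible law that has property $({\rm S}_k)$ for some $k\ge2$ is centred normal.
\end{prop}

\begin{proof}
By \eqref{Sk} and Proposition \ref{pIneq}, Lemma \ref{lRigid} applies to a constant sequence with this law.
\end{proof}

We come to the main result.

\begin{thm}[Student's law for Bernstein blocks]\label{thStudent}
Let $X$ be strictly stationary and strongly mixing. Let $m\in\R$, let $k\ge2$ be fixed, and let $p_n\to\infty$. The following are equivalent.
\begin{itemize}
\item[{\rm(i)}] $t^{(n)}\Rightarrow\mathsf t_{k-1}$.
\item[{\rm(ii)}] $|t^{(n)}|\Rightarrow|\mathsf t_{k-1}|$.
\item[{\rm(iii)}] There is a sequence $b_n\to\infty$ such that $(S_{p_n}-p_nm)/b_n\Rightarrow\Nc(0,1)$.
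\end{itemize}
In particular, if {\rm(i)} holds for one $k\ge2$, then it holds for every $k\ge2$.
\end{thm}

\begin{proof}
Replacing $X_t$ by $X_t-m$, we assume that $m=0$. By scale invariance, $t^{(n)}$ is also Student's statistic of the block sums. Clearly (i) implies (ii). If (iii) holds, then $S_{p_n}$ is not tight under any centring, so $X$ is not degenerate. Lemma \ref{lDec} then allows us to replace the blocks by independent copies, and (i) follows from the continuous mapping theorem.

It remains to prove that (ii) implies (iii). Let $W^{(n)}$ be the self-normalised sum of the $k$ blocks, and let $W^*$ be that of a standard normal sample. Under (ii) we have $|W^{(n)}|\Rightarrow|W^*|$, and this limit has no atom.

\paragraph*{The sequence is not degenerate.}
Suppose that $X_t=c+g\circ\tau^t-g\circ\tau^{t-1}$. If $c\ne0$, then $|W^{(n)}|\to\sqrt k$ in probability, which is impossible. So $c=0$, and the block sums are $g\circ\tau^{ip_n}-g\circ\tau^{(i-1)p_n}$. By approximation with cylinder sets, strong mixing gives
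\[
\P\big(g\circ\tau^{ip_n}\in B_i,\ 0\le i\le k\big)\to\prod_{i=0}^k\P(g\in B_i)
\]
for all Borel sets $B_i$. If the law of $g$ had an atom, $\P(W^{(n)}=0)$ would be bounded below by a positive number for large $n$. This too is impossible. The continuous mapping theorem thus applies, and with independent copies $g_0,\ldots,g_k$ of $g$ it gives the equality in law
\[
\frac{(W^*)^2}{1+(W^*)^2}\ \overset{d}{=}\ \frac{(g_k-g_0)^2}{(g_k-g_0)^2+\sum_{i=1}^k(g_i-g_{i-1})^2}.
\]
By cyclic symmetry, the right-hand side has expectation $1/(k+1)$. On the other hand, $0<(W^*)^2<k$ a.s., so the left-hand side has expectation strictly greater than $\E(W^*)^2/(k+1)=1/(k+1)$. This is a contradiction.

\paragraph*{Tightness.}
Lemma \ref{lDec} now shows that (ii) also holds for $k$ independent copies of $S_{p_n}$. Apply Lemma \ref{lTight} with $\zeta_n=S_{p_n}$. The sequence $S_{p_n}/b_n$ is tight, and its limit laws have property $({\rm S}_k)$. By Lemma \ref{lDiss}, the medians of $|S_{p_n}|$ tend to infinity, so $b_n\to\infty$.

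\paragraph*{Identification of the limit.}
We use the notation of Lemma \ref{lChar}. For each fixed $\ell$ we have $\varepsilon_\ell(\ell/b_n)\to0$. Choose $\ell_n\to\infty$ slowly enough that $\varepsilon_{\ell_n}(\ell_n/b_n)\to0$. Then
\[
\chi_{p_n}(\xi/b_n)-\chi_{\lfloor p_n/\ell_n\rfloor}(\xi/b_n)^{\ell_n}\to0\qquad\text{for every }\xi\in\R .
\]
So each limit law of $S_{p_n}/b_n$ is a limit of $\ell_n$-th convolution powers with $\ell_n\to\infty$. Such a law is infinitely divisible \cite[Section XVII.1]{Fe}, and it is normal by Proposition \ref{pID}. The last assertion of Lemma \ref{lTight} gives (iii).
\end{proof}

\begin{rmk}[Confidence intervals]
Condition (ii) says that the two-sided batch means intervals for $m$ have asymptotically their nominal coverage at every level. For an i.i.d.\ sequence and $p_n=n$, condition (iii) says that $X_0$ is in the domain of attraction of the normal law and has mean $m$. This is the condition found in \cite{GGM} for the ordinary Student statistic.
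\end{rmk}

\begin{rmk}[On the assumptions]
The requirement $b_n\to\infty$ cannot be dropped. If $X_t=Z_t-Z_{t-1}$ with i.i.d.\ standard normal $Z_t$, then $S_p/\sqrt2$ is standard normal, but the proof shows that (ii) fails. Nor can strong mixing be replaced by the other notion used in \cite{DDS}, namely $\theta$-weak dependence, if no rate is imposed. Indeed, fractional Gaussian noise with index $H\ne1/2$ is a causal linear process, hence $\theta$-weakly dependent, and it satisfies (iii) with $m=0$. Its adjacent blocks have correlation $r=2^{2H-1}-1\neq0$. For $k=2$, the statistic $t^{(n)}$ then has the law of $\sqrt{(1+r)/(1-r)}\;\mathsf t_1$.
\end{rmk}

Our second criterion involves a single expectation, and no centring has to be known.

\begin{thm}[Taylor's ratio of the local variances]\label{thTaylor}
Let $X$ be strictly stationary, strongly mixing and not degenerate. Let $k\ge2$ be fixed and let $p_n\to\infty$. Then
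\[
\liminf_{n\to\infty}\E\, T_V^{(n)}\ge\frac{2k}{k+2}.
\]
Moreover, $\E\, T_V^{(n)}\to2k/(k+2)$ if and only if there are $c_n\in\R$ and $b_n>0$ such that
\begin{equation}\label{clt}
\frac{S_{p_n}-c_n}{b_n}\Rightarrow\Nc(0,1).
\end{equation}
\end{thm}

\begin{proof}
Let $\zeta_n$ be the difference of two independent copies of $S_{p_n}$. Lemma \ref{lDec}, applied to $2k$ blocks, and Lemma \ref{lMom}(i) give
\[
\E\, T_V^{(n)}=k-k^3\,\Gamma_k(\zeta_n)+o(1),\qquad\text{while}\qquad k-k^3\,\Gamma_k(Z)=\frac{2k}{k+2}.
\]

Let us check the hypothesis of Lemma \ref{lRigid}. Write $\varphi_n=\varphi_{\zeta_n}$ and fix $\ell\ge1$. The characteristic function of $\zeta_n$ is $f_n=|\chi_{p_n}|^2$. We compare it with
\[
\tilde f_n=\exp\big\{-\ell\big(1-|\chi_{\lfloor p_n/\ell\rfloor}|^2\big)\big\},
\]
which is the characteristic function of a symmetric compound Poisson law. Since $|x^\ell-e^{-\ell(1-x)}|\le1/\ell$ on $[0,1]$, Lemma \ref{lChar} gives $|f_n-\tilde f_n|\le2\varepsilon_\ell+1/\ell$. Apply Proposition \ref{pIneq} to the compound Poisson law. By \eqref{fourier}, and because $u\mapsto u-u^3$ is $2$-Lipschitz on $[0,1]$, we obtain
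\begin{equation}\label{defect}
-2\lambda\varphi_n'(\lambda)-\varphi_n(\lambda)+\varphi_n(\lambda)^3\le\E\,(3+Z^2)\Big(2\varepsilon_\ell(\sqrt{2\lambda}\,Z)+\frac1\ell\Big).
\end{equation}
By dominated convergence, there is $\lambda_\ell>0$ such that the right-hand side is at most $5/\ell$ for $\lambda\le\lambda_\ell$. For $\lambda>\lambda_\ell$, the inequality $xe^{-x}\le e^{-x/2}$ bounds the left-hand side of \eqref{defect} by $2\varphi_n(\lambda_\ell/2)$. This tends to $0$ by Lemma \ref{lDiss}. As $\ell$ is arbitrary, $a_{\zeta_n}\le a_Z+o(1)$ uniformly on $(0,1)$.

Lemma \ref{lRigid} now gives the lower bound. To finish, it is enough to prove that
\begin{equation}\label{equiv}
\Gamma_k(\zeta_n)\to\Gamma_k(Z)\quad\Longleftrightarrow\quad\text{\eqref{clt} holds for some }c_n,b_n .
\end{equation}
By the same lemma, the left-hand side means that $\zeta_n/b_n\Rightarrow\Nc(0,2)$ for some $b_n>0$. This follows from \eqref{clt}. Conversely, suppose that it holds, and let $c_n$ be a median of $S_{p_n}$. The weak symmetrisation inequality shows that $(S_{p_n}-c_n)/b_n$ is tight. Each of its limit laws has symmetrisation $\Nc(0,2)$. By Cram\'er's decomposition theorem \cite[Section XV.8]{Fe}, such a law is normal with variance $1$. Its median is $0$, and \eqref{clt} follows.
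\end{proof}

\begin{rmk}[A fourth moment theorem without moments]
The statistic $T_V^{(n)}$ is an affine function of $\sum_jD_j^4/(\sum_jD_j^2)^2$, where $D_j=Y_{2j}^{(n)}-Y_{2j-1}^{(n)}$. Theorem \ref{thTaylor} is thus a self-normalised relative of the fourth moment theorems for Wiener chaos \cite{NP} and for infinitely divisible laws \cite{Ar}. Those theorems concern the kurtosis of the law itself, which need not exist here.
\end{rmk}

We end this section with the static setting, where independent copies of an arbitrary quantity are observed. Infinite divisibility is no longer available, and $({\rm S}_2)$ does not imply normality: the variable $1/Z$ has this property. With four copies, no further assumption is needed.

\begin{thm}[Independent samples]\label{thStatic}
{\rm(i)} A real random variable has property $({\rm S}_4)$ if and only if it is centred normal.

{\rm(ii)} Let $(\zeta_n)$ be any real random variables. Student's statistic of four independent copies of $\zeta_n$ converges in distribution to $\mathsf t_3$ if and only if $\zeta_n/b_n\Rightarrow\Nc(0,1)$ for some $b_n>0$.

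{\rm(iii)} If a real random variable has both properties $({\rm S}_k)$ and $({\rm S}_{k+2})$ for some $k\ge3$, then it is centred normal.
\end{thm}

\begin{proof}
Let $Y$ have property $({\rm S}_4)$, and use the notation of Lemma \ref{lMom} with $k=4$ and $\varphi=\varphi_Y$. Formula \eqref{gamma} with $j=4$ gives
\[
J:=\frac16\int_0^\infty\lambda^3\big(\varphi\varphi''-3(\varphi')^2\big)^2d\lambda=\E\big(w_1^2w_2^2-6w_1^2w_2w_3+9w_1w_2w_3w_4\big).
\]
The following sums are over ordered tuples of distinct indices, and they have $12$, $24$ and $24$ terms:
\begin{align*}
\sum w_i^2w_j^2&=\pi_2^2-\pi_4,\\
\sum w_i^2w_jw_l&=\pi_2-\pi_2^2-2\pi_3+2\pi_4,\\
\sum w_iw_jw_lw_h&=1-6\pi_2+3\pi_2^2+8\pi_3-6\pi_4 .
\end{align*}
By exchangeability, $24J=\E(9-60\pi_2+84\pi_3+35\pi_2^2-68\pi_4)$. Comparing with Lemma \ref{lMom}(ii), we find
\[
96J=\E W^8-7\,\E W^6+15\,\E W^4-9 .
\]
For a centred normal sample of size four, $W$ has the semicircle law on $[-2,2]$, whose moments of orders $4,6,8$ are $2,5,14$. Property $({\rm S}_4)$ thus gives $96J=14-35+30-9=0$. Hence $\varphi\varphi''=3(\varphi')^2$, that is, $(\varphi^{-2})''=0$. So $\varphi(\lambda)=(1+2\sigma^2\lambda)^{-1/2}$ for some $\sigma\ge0$. By \eqref{Sk}, $Y$ is symmetric and $\sigma>0$, so $Y$ is centred normal. The converse is Student's theorem, and (i) is proved.

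Statement (ii) follows from (i), Lemma \ref{lTight} and the continuous mapping theorem.

For (iii), take a sample of size $k$. Formula \eqref{gamma} with $j=3$ gives $\int_0^1a_Y^2u^{k-3}du=2\E\, w_1w_2w_3$. Together with Lemma \ref{lMom}(i), this yields
\[
\int_0^1(a_Y-a_Z)^2u^{k-3}\,du=2\E\, w_1w_2w_3-\Gamma_k(Y)+\Gamma_{k+2}(Y)+\int_0^1a_Z^2u^{k-3}\,du .
\]
The quantity $k(k-1)(k-2)\E\, w_1w_2w_3=\E(1-3\pi_2+2\pi_3)$ is determined by $\E W^4$ and $\E W^6$. Each term on the right therefore has the same value for $Y$ as for $Z$, and the integral vanishes. Thus $a_Y=a_Z$ almost everywhere, and everywhere by continuity. Lemma \ref{lRigid} shows that $Y$ is centred normal.
\end{proof}

\section{Statistical applications}\label{s4}

\subsection{Test of goodness-of-fit}

The relation $\sigma^2=cm^\beta$ between the long-run variance and the mean contains an unknown constant $c$, so we compare two populations. Let $X$ and $X'$ be independent. Assume that each is strictly stationary, strongly mixing and not degenerate, and that they have finite means $m,m'>0$. Fix $k\ge1$ and take $2k$ blocks from each. Let $\overline Y^{(n)}$ be the average of the $2k$ block means of $X$, and let $\overline V^{(n)}$ be the average of its $k$ local variances \eqref{blocks}. Primes refer to $X'$. The ratio of the two dynamic Taylor indices is
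\[
F_\beta^{(n)}=\frac{\overline V^{(n)}/(\overline Y^{(n)})^\beta}{\overline V^{\prime(n)}/(\overline Y^{\prime(n)})^\beta}.
\]
It is defined with probability tending to one.

We say that the two populations obey the dynamic Taylor's law with exponent $\beta$ if both satisfy \eqref{clt}, with normings such that $(b_n/b_n')^2\to(m/m')^\beta$. When $b_n=\sigma\sqrt{p_n}$ and $b_n'=\sigma'\sqrt{p_n}$, this says that $\sigma^2=cm^\beta$ and $\sigma'^2=cm'^\beta$ with the same $c$. The definition also makes sense without second moments. Let $\mathsf F_{k,k}$ denote Fisher's law with $(k,k)$ degrees of freedom.

\begin{cor}\label{cF}
Under the assumptions of this subsection, the following hold.

{\rm(i)} If the two populations obey the dynamic Taylor's law with exponent $\beta$, then $F_\beta^{(n)}\Rightarrow\mathsf F_{k,k}$.

{\rm(ii)} If $X'$ has the same law as $X$, then $F_\beta^{(n)}\Rightarrow\mathsf F_{k,k}$ if and only if \eqref{clt} holds for some $c_n$ and $b_n$.
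\end{cor}

\begin{proof}
By the ergodic theorem, the two averages converge to $m$ and $m'$. Put $B_n=\overline V^{(n)}/(\overline V^{(n)}+\overline V^{\prime(n)})$, with $0/0=0$. We apply Lemma \ref{lDec} to each population in turn, conditionally on the other. This shows that the limit laws of $B_n$ may be computed as if all $4k$ blocks were independent. Statement (i) follows, and so does the `if' part of (ii).

For the converse, $\E B_n(1-B_n)$ converges to the value that it takes for normal blocks. With independent blocks, this expectation equals $k^2\,\Gamma_{2k}(\zeta_n)$, where $\zeta_n$ is as in the proof of Theorem \ref{thTaylor}. We conclude by \eqref{equiv}, with $2k$ in place of $k$.
\end{proof}

Let $f$ be the quantile of order $1-\eta/2$ of $\mathsf F_{k,k}$. By (i), the test that rejects the exponent $\beta$ when $F_\beta^{(n)}\notin[1/f,f]$ has asymptotic level $\eta$. If $m\ne m'$, inverting the test gives a confidence interval for $\beta$ with endpoints
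\[
\frac{\log\big(\overline V^{(n)}/\overline V^{\prime(n)}\big)\pm\log f}{\log\big(\overline Y^{(n)}/\overline Y^{\prime(n)}\big)} .
\]
By (ii), the CLT is necessary for this calibration to be correct at all levels, even for two identical populations.

\subsection{Checking the central limit theorem from one trajectory}

Cut a trajectory of length $2kN_np_n$ into $N_n$ consecutive groups of $2k$ blocks. Compute $T_V^{(n)}$ on each group, and let $\widehat T_n$ be the average of these $N_n$ values.

\begin{cor}
Under the assumptions of Theorem \ref{thTaylor}, let $N_n\to\infty$ at any speed. Then $\widehat T_n\to2k/(k+2)$ in probability if and only if \eqref{clt} holds for some $c_n$ and $b_n$. Otherwise, along a subsequence, $\widehat T_n$ converges in probability to a strictly larger constant.
\end{cor}

\begin{proof}
The $N_n$ values lie in $[0,k]$, and groups that are not adjacent are separated by more than $p_n$ observations. By \eqref{cov}, ${\rm Var}\,\widehat T_n\le k^2(3/N_n+16\alpha(p_n))\to0$. Hence $\widehat T_n-\E\, T_V^{(n)}\to0$ in probability, and Theorem \ref{thTaylor} applies.
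\end{proof}

\section*{Conclusions}

For stationary strongly mixing sequences and a fixed number of Bernstein blocks, Student's calibration is asymptotically exact precisely when the centred block sums obey a CLT with a diverging norming. Moments and mixing rates play no other role than to secure that theorem. The reason is an extremal property of the normal laws among symmetric infinitely divisible laws. Two related questions are not settled here.

\begin{rmk}[Other limits]
We have not described the sequences for which $t^{(n)}$, with $k$ fixed, converges to a law other than Student's. The theorem of \cite{CG} suggests that stable laws are involved when $p_n=n$.
\end{rmk}

\begin{rmk}[Other sample sizes]
Among all laws, property $({\rm S}_k)$ implies normality for $k=4$ and does not for $k=2$. We do not know the answer for a single $k=3$ or $k\ge5$, except within the infinitely divisible class.
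\end{rmk}

\appendix
\section{Technical tools}

Throughout this appendix, $X$ is strictly stationary and strongly mixing.

\subsection{Strong mixing and characteristic functions}\label{aDep}

Let $\Fc_j=\sigma(X_t:t\le j)$. Strong mixing means that
\[
\alpha(q)=\sup\big\{|\P(A\cap B)-\P(A)\P(B)|:\ A\in\Fc_0,\ B\in\sigma(X_t:t\ge q)\big\}\to0
\]
as $q\to\infty$. It implies ergodicity. If $U$ and $U'$ are complex random variables of modulus at most $1$, measurable for the first and the second of these $\sigma$-fields respectively, then \cite[Section 17.2]{IL}
\begin{equation}\label{cov}
|\E\, UU'-\E\, U\,\E\, U'|\le16\,\alpha(q).
\end{equation}
The following lemma is a standard consequence of Bernstein's method. We write $\chi_p(\xi)=\E\, e^{i\xi S_p}$, with $\chi_0=1$.

\begin{lemma}\label{lChar}
For each $\ell\ge1$ there is a bounded function $\varepsilon_\ell(\xi)$, non-decreasing in $|\xi|$ and tending to $0$ as $\xi\to0$, such that
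\[
\big|\chi_p(\xi)-\chi_{\lfloor p/\ell\rfloor}(\xi)^\ell\big|\le\varepsilon_\ell(\xi)\qquad\text{for all }p\ge1,\ \xi\in\R.
\]
\end{lemma}

\begin{proof}
Put $\eta_q(\xi)=\E\min\big(2,|\xi|\sum_{t=1}^q|X_t|\big)$, which tends to $0$ as $\xi\to0$. Consider two adjacent blocks of lengths $p$ and $p'$, and delete the first $\min(q,p')$ terms of the second. This changes each of $\chi_{p+p'}(\xi)$ and $\chi_p(\xi)\chi_{p'}(\xi)$ by at most $\eta_q(\xi)$. By \eqref{cov},
\[
|\chi_{p+p'}(\xi)-\chi_p(\xi)\chi_{p'}(\xi)|\le\varepsilon(\xi):=\inf_{q\ge1}\big(2\eta_q(\xi)+16\alpha(q)\big),
\]
and $\varepsilon(\xi)\to0$ as $\xi\to0$. Split $S_p$ into $\ell$ blocks of length $\lfloor p/\ell\rfloor$ and fewer than $\ell$ remaining terms. Then $\varepsilon_\ell=\ell\varepsilon+\eta_\ell$ has the required properties.
\end{proof}

\subsection{Dissipation of partial sums}

For a real random variable $H$ and $K>0$, put $C(H;K)=\sup_x\P(x\le H\le x+K)$. We use two known results. The Kolmogorov--Rogozin inequality \cite{Ro} states that, for i.i.d.\ variables $H_i$ and an absolute constant $C_0$,
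\[
C(H_1+\cdots+H_\ell;K)\le C_0\,\big(\ell\,(1-C(H_1;K))\big)^{-1/2}.
\]
Schmidt's theorem \cite{Sc} (see also \cite{AW}) states that a real stationary ergodic sequence with tight partial sums has the form $g\circ\tau^t-g\circ\tau^{t-1}$ for some measurable $g$.

The dichotomy below is due to Bradley \cite{Br}. We include a short proof, whose second half follows an idea of \cite{AW}.

\begin{lemma}\label{lDiss}
If $X$ is not degenerate, then $C(S_p;K)\to0$ as $p\to\infty$, for every $K>0$.
\end{lemma}

\begin{proof}
Suppose that $C(S_p;K)$ is bounded away from $0$ for $p$ in an infinite set $\mathcal P$. Let $\tilde S_p$ be the difference of two independent copies of $S_p$. Since $\P(|\tilde S_p|\le K)\ge C(S_p;K)^2$, there is $\delta>0$ such that
\[
\E\big|\chi_p(\sqrt{2\lambda}\,Z)\big|^2=\E\, e^{-\lambda\tilde S_p^2}\ge2\delta\qquad(p\in\mathcal P,\ 0<\lambda\le K^{-2}).
\]
Fix $\ell$, and choose $\lambda\le K^{-2}$ with $2\E\,\varepsilon_\ell(\sqrt{2\lambda}\,Z)\le\delta$. Put $L=\lambda^{-1/2}$ and $p'=\lfloor p/\ell\rfloor$. Let $H$ and $H'$ be independent, each being a sum of $\ell$ independent copies of $S_{p'}$. For $p\in\mathcal P$, Lemma \ref{lChar} gives
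\[
\delta\le\E\big|\chi_{p'}(\sqrt{2\lambda}\,Z)\big|^{2\ell}=\E\, e^{-\lambda(H-H')^2}\le3\,C(H;L).
\]
The last step uses $2\sum_{j\ge0}e^{-j^2}<3$. By the Kolmogorov--Rogozin inequality, $1-C(S_{p'};L)\le9C_0^2/(\ell\delta^2)$.

For each $j\ge1$ we have
\[
S_j\circ\tau^{p'}-S_j=S_{p'}\circ\tau^j-S_{p'} .
\]
The right-hand side exceeds $L$ in absolute value with probability at most $2(1-C(S_{p'};L))$. By mixing, the left-hand side converges in distribution to $\tilde S_j$ as $p\to\infty$ in $\mathcal P$. Hence
\[
\sup_{j\ge1}\P(|\tilde S_j|>L)\le\frac{18C_0^2}{\ell\delta^2}.
\]
As $\ell$ is arbitrary, $(\tilde S_j)$ is tight. So is $(S_j-m_j)$, where $m_j$ is a median of $S_j$. The identity $S_{i+j}=S_i+S_j\circ\tau^i$ then shows that $m_{i+j}-m_i-m_j$ is bounded. By Fekete's lemma, $m_j=cj+O(1)$ for some $c\in\R$. Thus $(S_j-cj)$ is tight, and $X$ is degenerate by Schmidt's theorem.
\end{proof}

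\subsection{Replacing the blocks by independent copies}

Call a measurable function $G:\R^d\to\R$ \emph{$c$-regular} if each line parallel to a coordinate axis can be split into at most $c$ intervals on which $G$ is monotone. Single points count as intervals.

The bounded statistics used in this paper are $c$-regular functions of the blocks, with $c$ depending only on $k$. On such a line, $W_k$ is either the sign function or a function $y\mapsto(y+a)/\sqrt{y^2+b}$ with $b>0$, whose derivative has the sign of $b-ay$. The statistics $T_V^{(n)}$ and $B_n$ are rational functions of bounded degree, except possibly at one point.

\begin{lemma}\label{lDec}
Assume that $X$ is not degenerate. Let $H_i=S_{ip}-S_{(i-1)p}$, and let $H_1^*,\ldots,H_d^*$ be independent copies of $S_p$. For fixed $c$ and $d$,
\[
\sup_{x\in\R}\big|\P\big(G(H_1,\ldots,H_d)\le x\big)-\P\big(G(H_1^*,\ldots,H_d^*)\le x\big)\big|\to0\qquad(p\to\infty),
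\]
uniformly over $c$-regular functions $G$. If $G$ is also bounded, the difference of the two expectations tends to $0$.
\end{lemma}

\begin{proof}
Let $D_p(s)=\P(S_p\le s\mid\Fc_0)-\P(S_p\le s)$, computed from a regular conditional law. Put
\[
\delta_p=\sup_s\E|D_p(s)|,\qquad\Delta_p=\E\sup_s|D_p(s)| .
\]
Coefficients of this kind are studied in \cite{DP}. For $q<p$ and $K>0$, the events $\{S_p\le s\}$ and $\{S_p-S_q\le s\}$ differ by a set of probability at most $\P(|S_q|>K)+C(S_p;2K)$. Therefore
\[
\delta_p\le2\alpha(q)+2\P(|S_q|>K)+2C(S_p;2K).
\]
Let $p$, then $K$, then $q$ tend to infinity. Lemma \ref{lDiss} gives $\delta_p\to0$. Now evaluate $D_p$ and its left limits at the quantiles of $S_p$ of orders $1/N,\ldots,(N-1)/N$. By monotonicity of distribution functions, $\Delta_p\le2N\delta_p+1/N$ for every $N$. Hence $\Delta_p\to0$.

Take the $H_i^*$ independent of $X$, and replace $H_d,H_{d-1},\ldots,H_1$ by their starred versions, in this order. When $H_i$ is replaced, condition on $\Fc_{(i-1)p}$ and on $H_{i+1}^*,\ldots,H_d^*$. The event $\{G\le x\}$ then says that the $i$-th coordinate lies in a union of at most $c$ disjoint intervals. By stationarity, the replacement changes its probability by at most $2c\Delta_p$. The total change is at most $2cd\Delta_p$. The statement on expectations follows by integrating over $x$.
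\end{proof}

\end{document}
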